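# Optimal Precision of Compressive Cryptosystems for Integer Signals in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A compressive cryptosystem encrypts a signal by multiplying it by a secret, single-use random matrix. Existing finite-precision analyses fix the distribution of the entries and bound the leakage. We ask how many bits per entry are needed when the distribution of the integer matrix, including the dependence between its entries, is chosen optimally. The plaintexts are the integer vectors of length $n$ with coprime entries and energy at most $E\ge10$. Measurements are not re-quantized, and on average at least half of the entries of a row are nonzero. For $\log n\ge E^5$, we prove that making a measurement of equal-energy plaintexts $2^{-\kappa}$-indistinguishable takes**

$$\tfrac12\log_2E+\log_2\min\{\kappa,\;E\log n\}+O(1)$$

**bits per entry, for every $\kappa\ge10^4\log E$, including $\kappa=\infty$. Thus the optimal leakage follows that of a discrete Gaussian matrix, up to a constant in the exponent, and drops to exactly zero when the alphabet size reaches the order $E^{3/2}\log n$. For $\kappa\le E\log n$ the formula already holds when $n\ge E^{600}$. In every dimension $n\ge6$, perfect secrecy among equal-energy plaintexts takes $\Theta(\log E+\log\log n)$ bits.**

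***Index Terms*—Compressed sensing, compressive cryptosystem, finite precision, perfect secrecy, converse bounds.**

## I. Introduction

### A. Motivation

Compressed sensing (CS) can serve as a private-key cipher in which the sensing matrix $\Phi$ is the key and $\Phi x$ is the ciphertext [2]. If $\Phi$ is Gaussian and used once, the ciphertext reveals only the energy of $x$ [3]. A device, however, stores each entry of $\Phi$ in some number $N_b$ of bits. Testa, Bianchi and Magli [1] studied this constraint for integer signals. They bounded the distinguishability of quantized and discrete Gaussian matrices by quantities that decay exponentially in $N_b$.

Such bounds describe particular matrices and do not say what $N_b$ bits can achieve. The distribution of the key is the designer's choice, and its entries need not be independent. Independence is a real restriction. With bounded i.i.d. entries, not all zero, the equal-energy signals $(2,1,0,0,0)$ and $(1,1,1,1,1)$ give measurements with different ranges, so perfect secrecy is impossible. This argument fails for dependent entries. We therefore ask: *over all distributions of integer matrices, what is the least precision that gives a prescribed level of secrecy?*

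### B. Our contribution

Consider signals with coprime entries and energy at most $E$, and matrix entries bounded by $M$. We prove two results, which together give the formula in the abstract.

1. *A converse for arbitrary dependence* (Theorem III.9). Let $n\ge E^{600}$ and $\sqrt E\log E\le M\le cE^{3/2}\log n$, for a small absolute constant $c$. Then every row distribution with a constant fraction of nonzero entries has distinguishability at least $\exp(-O(M/\sqrt E))$.
2. *A construction at the threshold* (Theorem III.10). If $M\ge A(E^{3/2}\log n+E^{13/2})$, for a large absolute constant $A$, then a small perturbation of the discrete Gaussian has distinguishability exactly zero.

When $\log n\ge E^5$, the two thresholds agree up to a constant factor. The threshold for perfect secrecy is then $\frac32\log_2E+\log_2\log n+O(1)$ bits. In particular, it grows with the signal length even when the energy, and hence the sparsity, is fixed.

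### C. Relation to prior work

The closest work is [1], whose model and metric we use. Bernoulli and sparse matrices are analyzed in [4]–[6]. These papers treat specified ensembles. To our knowledge, neither a converse over all bounded integer ensembles nor the optimal precision was known.

The bound for the unperturbed discrete Gaussian, Theorem III.10(a), is not new in substance. It follows from convolution theorems for discrete Gaussians [7], [8], of the kind used in [1]. We include a short proof because its estimates are needed later.

The proofs borrow several ideas. The converse uses the doubling argument behind Pólya's characterization of the Gaussian [9], and the comparison of sampling with and without replacement behind finite de Finetti theorems [10]. The construction treats projections as Laurent polynomials, as in algebraic discrete tomography [11], [12]. The products of binomials in Lemma III.7 are higher-dimensional relatives of the conductor generators in [12, Lemma 5.1]. Correcting low-order marginals through the Hoeffding decomposition follows work on almost $k$-wise independence [13], [14].

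### D. Organization

Section II fixes the model. Section III states the results, and Sections IV and V discuss them and their limits. The proofs are in the Appendix.

## II. Background

### A. Signals and sensing matrices

Throughout, $E\ge10$ and $n\ge6$ are integers, $R=\sqrt E$, and $\log$ is the natural logarithm. Constants denoted by $C$ or implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Short vectors are padded with zeros, and $1^k$ is the vector of $k$ ones. The plaintext set is

$$S=\{x\in\mathbb Z^n:\ \gcd(x)=1,\ \|x\|^2\le E\}.$$

The coprimality condition excludes the support mismatch identified in [1], and Section III-C shows how to lift it. Every $x\in S$ satisfies $\|x\|_0\le\|x\|_1\le E$, so $|S|\le(2n+1)^E$.

A *row law of amplitude $M$*, for an integer $M\ge1$, is any probability distribution $\mu$ on $\mathcal C=\mathbb Z^n\cap[-M,M]^n$. As in [1], $N_b$ bits correspond to $M=2^{N_b-1}-1$.

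### B. Security metrics

For $\phi\sim\mu$, define the distinguishability and the density of $\mu$ by

$$\theta(\mu)=\max_{x,y\in S,\ \|x\|=\|y\|}\delta_{\rm TV}(\phi\cdot x,\phi\cdot y),\qquad \rho(\mu)=\frac{\mathbb E\|\phi\|_0}{n}.$$

Here $\delta_{\rm TV}$ is the total variation distance, which is the best advantage of any detector. A matrix with $m$ independent rows of law $\mu$ has distinguishability between $\theta(\mu)$ and $m\theta(\mu)$. A lower bound for row laws applies to every random matrix, since the attacker may look at one row.

A row that is usually zero is secret for a trivial reason, so some normalization is needed. We let $N_b^*(\kappa)$ be the least $N_b$ for which some row law has $\rho(\mu)\ge1/2$ and $\theta(\mu)\le2^{-\kappa}$. The value $\kappa=\infty$ means $\theta(\mu)=0$.

### C. Projections of signed measures

We identify a finitely supported signed measure $\nu$ on $\mathbb Z^n$ with the Laurent polynomial $\sum_a\nu(a)z_1^{a_1}\cdots z_n^{a_n}$. Its image under $a\mapsto a\cdot x$ is

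$$\pi_x\nu=\nu(z^{x_1},\dots,z^{x_n}),$$

and $\pi_x$ is a ring homomorphism. The marginal $\nu_T$ is obtained by setting $z_j=1$ for $j\notin T$. We write $\|\nu\|_1$ for the sum of the absolute values of the coefficients, and $\|\nu\|_*=\max_{|T|\le E}\|\nu_T\|_1$.

Let $S_+$ contain one vector from each pair $\pm x$ in $S$, and let $S_k$ be its subset of energy $k$. The *discrepancy* $D\nu=(D_x\nu)_{x\in S_+}$ is

$$D_x\nu=\pi_x\nu-\frac1{|S_k|}\sum_{y\in S_k}\pi_y\nu\qquad(x\in S_k).$$

It satisfies $\|D\nu\|_1:=\sum_x\|D_x\nu\|_1\le2|S|\,\|\nu\|_*$. If a row law has $D\mu=0$, then its symmetrization under $\phi\mapsto-\phi$ has $\theta=0$.

## III. Main results

### A. Preliminaries

*Lemmas for the converse.* The first lemma compares two averages taken without replacement.

**Lemma III.1.** *Let $n\ge E^{12}$, and let $c_1,\dots,c_n\in[-1,1]$ have mean $f$. Let $U_k$ be the average of $\prod_{j\in T}c_j$ over all sets $T$ of size $k$. For even integers $2\le k<k'\le E$,*

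$$U_k-U_{k'}\ge\tfrac12(1-f^2)\,(f^k-n^{-k/4}).$$

For $a\in\mathbb Z^n$, put

$$\rho_a=\frac{\|a\|_0}{n},\qquad f_a(t)=\frac1n\sum_j\cos(ta_j),\qquad G_a(t)=f_a(t)\big(f_a(2t)-f_a(t)^4\big).$$

A centered Gaussian characteristic function satisfies $f(2t)=f(t)^4$. The next lemma shows that an approximate solution cannot decay too early.

**Lemma III.2.** *Let $\ell\ge\log10$, $\epsilon=e^{-250\ell}$, $M'>0$ and $2\pi e^{-\ell}\le u\le32\ell/M'$. Suppose that*

*(i) $\rho_a\ge1/20$;*

*(ii) at most $\epsilon n$ entries of $a$ exceed $M'$ in absolute value;*

*(iii) $|G_a(t)|\le\epsilon$ for all real $t$.*

*Then $e^{-34\ell}\le f_a(u)\le1-e^{-3\ell}$.*

Secrecy forces (i)–(iii) on a non-negligible set of rows. It also forces $f_a(u)$ to be near $0$ or $\pm1$ at a suitable frequency $u$. The conflict gives the following bound.

**Lemma III.3.** *Let $b\ge1$ be odd with $(b+2)^2+1\le E$. Let $\ell\ge\log E$, $n\ge e^{600\ell}$ and $M\le b^2\ell\sqrt E$. Then every row law of amplitude $M$ satisfies*

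$$\theta(\mu)\ge\rho(\mu)\,e^{-300(b^2+1)\ell}.$$

*Lemmas for the construction.* Put $\lambda=M/R$ and $\sigma^2=MR=E\lambda$. Let $p$ be the truncated discrete Gaussian, with $p(t)\propto e^{-t^2/2\sigma^2}$ for integers $|t|\le M$. Set

$$\gamma=p^{\otimes n},\qquad \Omega=\{a\in\mathbb Z^n:\ |a\cdot x|\le M\|x\|\ \text{for all }x\in S\}\subseteq\mathcal C.$$

Below, $A$ is a sufficiently large absolute constant.

**Lemma III.4.** *If $\lambda\ge A\log E$, then $\theta(\gamma)\le CME^2e^{-\lambda/2}$ and $\gamma(\Omega^c)\le2|S|e^{-\lambda/2}$.*

The next four lemmas assume

$$\lambda\ge A(E\log n+E^6).\tag{1}$$

The symbol $\Gamma$ denotes a quantity $\exp(C(E\log n+E^5\log M))$, where $C$ may change from line to line and does not depend on $A$. Since $\log(R\lambda)/\lambda$ is decreasing, (1) gives $E^5\log M\le\lambda\log(AE^{13/2})/(AE)$. Hence every $\Gamma$ below is at most $e^{\lambda/100}$ when $A$ is large.

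Put $r=M/8$ and $s=6E^2$. Let $Q_k(z)=\prod_\zeta(z-\zeta)^s$, where $\zeta$ runs over the roots of unity of order at most $2\sqrt{kE}$. Call $\nu$ *regular* if $Q_{\|x\|^2}$ divides $D_x\nu$ for every $x\in S_+$. Regularity is the condition under which we can cancel each $D_x\nu$ without disturbing the other directions.

**Lemma III.5.** *There is a signed measure $\beta$ on $\mathcal C$ such that $\gamma-\beta$ is regular and $\|\beta\|_*\le\Gamma e^{-\lambda/2}$.*

In the tails, $\gamma$ has too little mass to absorb a signed correction. There we equalize the projections by adding positive mass only.

**Lemma III.6.** *For every signed measure $\nu$ on $\Omega$, there is a measure $\alpha\ge0$ on $\Omega$ with $\|\alpha\|_1\le\Gamma\|D\nu\|_1$ such that each $D_x(\nu+\alpha)$ is supported in $|t|\le r\|x\|$.*

The remaining discrepancy is produced by a small signed measure near the origin.

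**Lemma III.7.** *Let $\nu,\beta$ be signed measures on $\mathcal C$. Suppose that $\nu-\beta$ is regular and that each $D_x\nu$ is supported in $|t|\le r\|x\|$. Then there is a signed measure $\eta$ on $\mathcal C$ with*

$$D\eta=D\nu,\qquad \|\eta\|_*\le\Gamma(\|D\nu\|_1+\|\beta\|_*),$$

*whose marginals on at most $E$ coordinates are supported in the Euclidean ball of radius $2r$.*

Such a measure can be replaced by a slight reweighting of $\gamma$.

**Lemma III.8.** *For $\eta$ as in Lemma III.7, there is $h:\mathcal C\to\mathbb R$ with $D(h\gamma)=D\eta$ and $\|h\|_\infty\le\Gamma e^{\lambda/32}\|\eta\|_*$.*

### B. Equal-energy signals

**Theorem III.9.** *Let $E\ge10$, and let $\mu$ be any row law of amplitude $M$.*

*(a) If $n\ge6$ and $12M\le\lfloor\sqrt{E-1}\rfloor$, then $\theta(\mu)\ge\rho(\mu)/4$.*

*(b) If $n\ge E^{600}$ and $M\le E^{3/2}\log n/15600$, then*

$$\theta(\mu)\ge\rho(\mu)\exp\big(-3000\max\{M/\sqrt E,\ \log E\}\big).$$

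In these ranges, the only perfectly secret row law is the point mass at zero.

**Theorem III.10.** *There is an absolute constant $A$ such that the following hold for all $E\ge10$ and $n\ge6$, with $\lambda=M/\sqrt E$.*

*(a) If $\lambda\ge A\log E$, then $\theta(\gamma)\le e^{-\lambda/3}$.*

*(b) If $\lambda\ge A(E\log n+E^6)$, then there is a row law $\mu$ of amplitude $M$, with rational probabilities, such that $\theta(\mu)=0$ and $\delta_{\rm TV}(\mu,\gamma)\le e^{-\lambda/4}$.*

*Both laws have density at least $1/2$.*

The two theorems determine the optimal precision.

**Corollary III.10.1.** *Let $E\ge10$.*

*(a) Suppose that $n\ge E^{600}$ and $10^4\log E\le\kappa\le\infty$, and that either $\kappa\le E\log n$ or $\log n\ge E^5$. Then*

$$N_b^*(\kappa)=\tfrac12\log_2E+\log_2\min\{\kappa,E\log n\}+O(1).$$

*(b) For every $n\ge6$, $N_b^*(\infty)=\Theta(\log E+\log\log n)$.*

*Proof.* (a) By Theorem III.10, an amplitude $O(\kappa\sqrt E)$ suffices. So does an amplitude $O(E^{3/2}\log n)$ when $\log n\ge E^5$. Conversely, by Theorem III.9(b), a law with $\rho\ge1/2$ and $\theta\le2^{-\kappa}$ has either $M>E^{3/2}\log n/15600$ or

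$$3000\max\{M/\sqrt E,\log E\}\ge(\kappa-1)\log2.$$

In the second case, the assumption on $\kappa$ forces the maximum to equal $M/\sqrt E$.

(b) The upper bound is Theorem III.10(b). Theorem III.9(a) gives $N_b^*(\infty)\ge\frac12\log_2E-O(1)$. Theorem III.9(b), applied to the signals of energy at most $10$, gives $N_b^*(\infty)\ge\log_2\log n-O(1)$. Finally, $N_b^*(\infty)\ge2$. □

The condition $\log n\ge E^5$ implies $n\ge E^{600}$, so part (a) contains the statement in the abstract.

### C. Arbitrary signals

One extra key column removes the coprimality condition, with no re-quantization.

**Corollary III.10.2.** *For $E\ge10$ and $n\ge6$, there is a random pair $(\Phi,w)$, with integer entries of size $O(E^{3/2}\log n+E^{13/2})$, with the following property. For all $x\in\mathbb Z^n$ of energy at most $E$, the law of $\Phi x+w\in\mathbb Z^m$ depends only on $\|x\|^2$. Moreover, $[\Phi\ w]$ is within total variation $m\,n^{-E}$ of an i.i.d. truncated discrete Gaussian matrix.*

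*Proof.* Apply Theorem III.10(b) with parameters $n+1$ and $E+1$, and draw the rows of $[\Phi\ w]$ independently. The vector $(x,1)$ always has coprime entries. □

For $K$-sparse signals with $N_x$-bit entries we may take $E=\max\{10,K4^{N_x}\}$. Thus $\log_2\log n+O(N_x+\log K)$ bits per entry suffice to leak nothing but the energy. The receiver subtracts $w$ and decodes as usual. Any recovery guarantee for the Gaussian matrix, such as the restricted isometry property [15], carries over with an additional failure probability of at most $m\,n^{-E}$.

## IV. Discussion

For $\log n\ge E^5$, the results describe the trade-off at all small leakage levels. The best distinguishability is $\exp(-\Theta(M/\sqrt E))$, which is doubly exponential in $N_b$, until it reaches $n^{-\Theta(E)}$. Up to constants in the exponent, this is the reciprocal of the number of plaintexts. A constant number of further bits then removes the leakage entirely.

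The exponent $3/2$ has an informal explanation. The signals $(b,1)$ and $(1,b')$, with $b,b'\approx\sqrt E$, are proportional modulo $bb'-1\approx E$. This forces the entries to have a standard deviation of order $E\sqrt{\log n}$. Also, the measurement of $1^{b^2+1}$ must stay within the range of the measurement of $(b,1)$. This forces $M$ to be about $\sqrt{E\log n}$ standard deviations.

Perfect secrecy needs only finitely many key bits. If the probabilities are multiples of $1/q$, draw $t$ fair bits with $2^t\gg q$. Use the first $q\lfloor2^t/q\rfloor$ outcomes to simulate $\mu$, and output the zero row otherwise. The zero row gives the same measurement for all signals, so $\theta$ remains zero.

The results have several limits. The constants are large, and the sharp formula concerns dimensions far above the energy. We give no efficient sampler for the law in Theorem III.10(b). The converse concerns unprocessed linear measurements and the whole set $S$, which contains signals with up to $E$ nonzero entries. It does not cover re-quantized measurements or the affine scheme of Corollary III.10.2.

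## V. Conclusions

In high dimension, we have determined to within a constant number of bits the precision that a compressive cryptosystem needs for each sufficiently small leakage level, including zero. Dependence between the entries saves at most a constant number of bits below the threshold $E^{3/2}\log n$, and gives perfect secrecy above it. We do not know whether the term $E^6$ in (1) can be removed. Removing it would extend the sharp threshold to all $n\ge E^{600}$.

## Appendix

*1) Proof of Lemma III.1:* Put $d_j=c_j-f$ and $v=\frac1n\sum_jd_j^2\le1-f^2$. The power sums of the $d_j$ satisfy $p_1=0$ and $|p_l|\le(nv)^{l/2}$ for $l\ge2$. By Newton's identities and induction, their $j$th elementary symmetric polynomial is at most $(nv)^{j/2}$ in absolute value.

Let $V_j$ be this polynomial divided by $\binom nj\ge(n/j)^j$. Then $V_1=0$, and $|V_j|\le\tau^j$ for $j\le E$, where $\tau=E\sqrt{v/n}$. Since $U_l=\sum_j\binom ljf^{l-j}V_j$, for $2\le l\le E$ we have

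$$|U_l-f^l|\le\binom l2\tau^2(|f|+\tau)^{l-2}\le\frac{E^4v}{2n}\Big(|f|+\frac E{\sqrt n}\Big)^{l-2}.$$

Put $F=\max\{|f|,n^{-1/4}\}\le1$. Then $|f|+E/\sqrt n\le F(1+E^{-2})$, and $(1+E^{-2})^E\le2$. The errors for $l=k$ and $l=k'$ therefore sum to at most

$$\frac{2E^4v}{n}F^{k-2}\le\frac{2E^4}{\sqrt n}\,vF^k\le\tfrac12(1-f^2)(f^k+n^{-k/4}).$$

The claim follows from $f^k-f^{k'}\ge(1-f^2)f^k$. □

*2) Proof of Lemma III.2:* Replace by zero the entries of $a$ that exceed $M'$ in absolute value, obtaining $\tilde a$. Put $g=f_{\tilde a}$ and $v=\|\tilde a\|^2/n$. Then $1/21\le v\le M'^2$. On the real line, $|f_a-g|\le2\epsilon$ and $|G_{\tilde a}|\le15\epsilon$.

Choose $J$ with $e^{50\ell}\le4^J\le4e^{50\ell}$, and put $t_0=2^{-J}u$. Since $32\ell\le e^{2\ell}$,

$$4^J(M't_0)^4\le e^{-42\ell}.\tag{2}$$

We first bound $v$ using the imaginary axis. The trigonometric polynomial $G_{\tilde a}$ has degree at most $5M'$. By the maximum principle, for $0\le t\le u$,

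$$|G_{\tilde a}(\mathrm it)|\le15\epsilon e^{5M't}\le15e^{-90\ell}.$$

As $g(\mathrm it)\ge1$, this gives $\log g(2\mathrm it)\ge4\log g(\mathrm it)-30e^{-90\ell}$. Also,

$$\log g(\mathrm it_0)\ge\log(1+vt_0^2/2)\ge vt_0^2/2-(M't_0)^4/8,$$

and $\log g(\mathrm iu)\le M'u\le32\ell$. Doubling $J$ times and using (2), we obtain

$$vu^2/2\le33\ell.\tag{3}$$

On the real axis, put $\Delta(t)=|g(t)-e^{-vt^2/2}|$. Taylor's theorem gives $\Delta(t_0)\le(M't_0)^4/6$. If $0\le t\le u$ and $\Delta(t)\le e^{-42\ell}$, then $g(t)\ge e^{-33\ell}/2$ by (3). Dividing the bound on $G_{\tilde a}(t)$ by $g(t)$ gives

$$\Delta(2t)\le4\Delta(t)+30\epsilon e^{33\ell}.$$

By induction and (2), for every $j\le J$,

$$\Delta(2^jt_0)\le4^j\Delta(t_0)+10(4^j-1)\epsilon e^{33\ell}\le e^{-42\ell}.$$

Hence $|f_a(u)-e^{-vu^2/2}|\le2e^{-42\ell}$. The lower bound on $f_a(u)$ follows from (3). The upper bound follows from $vu^2/2\ge(2\pi^2/21)e^{-2\ell}$. □

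*3) Proof of Lemma III.3:* Draw $a\sim\mu$, and let $\phi$ be a uniformly random signed permutation of $a$. By convexity, this does not increase the distinguishability, and it preserves the density. Write $\theta=\theta(\mu)$, $\rho=\rho(\mu)=\mathbb E\rho_a$, $k=b^2+1$ and $\epsilon=e^{-250\ell}$. Suppose, for a contradiction, that $\theta<\rho e^{-300k\ell}$.

*Step 1: dense rows.* The measurement of $(2,1)$ is nonzero with probability at most $2\rho$. The measurement of $1^5$ is nonzero whenever exactly one of $\phi_1,\dots,\phi_5$ is nonzero. That event has probability at least

$$5\rho-20\,\mathbb P(\phi_1\phi_2\ne0)\ge5\rho-20\,\mathbb E\rho_a^2.$$

The two signals have equal energy, so $\mathbb E\rho_a^2\ge\rho/10$. Since $\mathbb E\rho_a^2\le\rho/20+\mathbb P(\rho_a\ge1/20)$, condition (i) of Lemma III.2 has probability at least $\rho/20$.

*Step 2: few large entries.* Put $M'=(b+1)M/k\le2M/b$. Suppose that $a$ violates (ii). Since $\epsilon n\ge2k$, all of $\phi_1,\dots,\phi_k$ exceed $M'$ with conditional probability at least $(\epsilon/4)^k$. In that event $\phi\cdot1^k>(b+1)M$, which is impossible for $\phi\cdot(b,1)$. Thus (ii) fails with probability at most $\theta(4/\epsilon)^k\le\rho/80$.

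*Step 3: the functional equation.* Let $x$ have at most ten nonzero entries. Given $a$, the characteristic function of $\phi\cdot x$ is the mean of $\prod_j\cos(tx_ja_{I_j})$, with the indices $I_j$ sampled without replacement. Sampling with replacement gives $\prod_jf_a(tx_j)$ instead.

A collision has probability at most $45/n$. Conditionally on a collision, or on no collision, each index is uniform. In either case the product differs from $1$ with probability at most $10\rho_a$. The two means therefore differ by at most $1800\rho_a/n$.

Now expand

$$G_a(t)^2=f_a(2t)^2f_a(t)^2-2f_a(2t)f_a(t)^6+f_a(t)^{10}.$$

The three products correspond to $(2,2,1,1)$, $(2,1^6)$ and $1^{10}$, all of energy $10$. Their characteristic functions differ by at most $2\theta$. Hence, for every $t$,

$$\mathbb E\,G_a(t)^2\le7200\rho/n+4\theta.$$

The degree of $G_a$ is at most $5M$, so $\sup|G_a|^2$ is at most $10M+1\le11e^{3\ell}$ times its mean square over a period. By Markov's inequality, (iii) fails with probability at most

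$$11e^{503\ell}(7200\rho/n+4\theta)\le\rho/80.$$

Altogether, (i)–(iii) hold simultaneously with probability at least $\rho/40$.

*Step 4: a congruence.* Let $b'$ be the largest odd integer with $k':=b'^2+1\le E$. Then $b'\ge b+2$ and $b'\ge\frac35\sqrt E$. Put $d=bb'-1$ and $u=2\pi/d$. We have $\frac25b\sqrt E\le d\le E$, so $u\ge2\pi e^{-\ell}$ and $M'u\le10\pi\ell\le32\ell$. Lemma III.2 now gives

$$\mathbb E\big[(1-f_a(u)^2)f_a(u)^k\big]\ge\frac\rho{40}e^{-3\ell-34k\ell}.\tag{4}$$

On the other hand, $(1,b')\equiv b'(b,1)\pmod d$, and $b'$ is invertible modulo $d$. So $d$ divides $\phi\cdot(b,1)$ exactly when it divides $\phi\cdot(1,b')$. Replacing each signal by the all-ones signal of the same energy, we get

$$\mathbb P(d\mid\phi\cdot1^k)-\mathbb P(d\mid\phi\cdot1^{k'})\le2\theta.$$

Given $a$, the first probability equals $\frac1d\sum_{j=0}^{d-1}U_k(ju)$, where $U_k(t)$ is formed from the numbers $\cos(ta_1),\dots,\cos(ta_n)$. The same holds for $k'$.

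Apply Lemma III.1 to every $j$, keep the positive term only for $j=1$, and use $1-f_a^2\le4\rho_a$. This gives

$$\mathbb E\big[(1-f_a(u)^2)f_a(u)^k\big]\le4d(\theta+\rho n^{-k/4})\le8\rho\,e^{\ell-150k\ell},$$

which contradicts (4). □

*4) Proof of Lemma III.4:* For complex $\xi$ within distance $1/M$ of $[-\frac12,\frac12]$, we claim that

$$p(e^{2\pi\mathrm i\xi})=e^{-2\pi^2\sigma^2\xi^2}+O(e^{-\lambda/2}).\tag{5}$$

Poisson summation gives

$$\frac1{\sqrt{2\pi}\sigma}\sum_{t\in\mathbb Z}e^{-t^2/2\sigma^2+2\pi\mathrm it\xi}=\sum_{v\in\mathbb Z}e^{-2\pi^2\sigma^2(\xi-v)^2}.$$

Since $\sigma\le M$, the term $v=0$ is $O(1)$ and the other terms sum to $O(e^{-\sigma^2})$. On the left, a term with $|t|=M+j$ is $O(\sigma^{-1}e^{-\lambda/2-j/(2R)})$. As $R\le\sigma$, truncation costs $O(e^{-\lambda/2})$. Dividing by the value at $\xi=0$ proves (5).

Next, let $x\in S$. An integer vector $v$ not parallel to $x$ satisfies $\|x\|^2\|v\|^2-(x\cdot v)^2\ge1$, so it is at distance at least $1/R$ from the line $\mathbb Rx$. The integer vectors on that line are the integer multiples of $x$. Consequently, for real $|\xi|\le1/2$,

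$$\min\{|\xi|\|x\|,\,1/R\}\le\operatorname{dist}(\xi x,\mathbb Z^n)\le|\xi|\|x\|.\tag{6}$$

Multiplying (5) over the at most $E$ nonzero coordinates of $x$, and using (6) and $\sigma^2/E=\lambda$, we obtain

$$\pi_x\gamma(e^{2\pi\mathrm i\xi})=e^{-2\pi^2\sigma^2\xi^2\|x\|^2}+O(Ee^{-\lambda/2}).$$

The main term depends only on the energy, and $\pi_x\gamma$ is supported in $|t|\le ME$. Fourier inversion gives the bound on $\theta(\gamma)$.

Finally, Poisson summation shows that $\sum_te^{-(t-c)^2/2\sigma^2}$ is largest at $c=0$. The untruncated discrete Gaussian therefore has moment generating function at most $e^{\sigma^2\tau^2/2}$. Symmetric truncation can only decrease it. Chernoff's bound gives $\gamma(|a\cdot x|>M\|x\|)\le2e^{-\lambda/2}$, and a union bound completes the proof. □

*5) Proof of Lemma III.5:* Put $Q=Q_E$. Let $\mathcal Z$ be its set of roots, and let $W=\deg Q\le18E^4$. Since $\mathcal Z$ is closed under integer powers, $Q(z)$ divides $Q(z^l)$ for every integer $l$. Thus every $\pi_x$ maps the ideal $\mathcal I=(Q(z_1),\dots,Q(z_n))$ into the multiples of $Q$.

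Distinct roots are at distance at least $E^{-2}\ge2/M$. For $\zeta\in\mathcal Z$ and $g$ analytic on a neighborhood of the disc $|w-\zeta|\le1/M$, Hermite's formula

$$\mathcal H_\zeta g(z)=\frac1{2\pi\mathrm i}\oint_{|w-\zeta|=1/M}\frac{g(w)}{Q(w)}\,\frac{Q(w)-Q(z)}{w-z}\,dw$$

defines a polynomial of degree less than $W$. It agrees with $g$ to order $s$ at $\zeta$ and vanishes to order $s$ at the other roots. On the contour $|Q(w)|\ge M^{-W}$, and the last fraction has coefficient norm at most $8^W$. Hence

$$\|\mathcal H_\zeta g\|_1\le M^{2W}\max_{|w-\zeta|=1/M}|g(w)|,\qquad\text{where }M^{2WE}\le\Gamma.\tag{7}$$

Write $\zeta=e^{2\pi\mathrm i\xi_\zeta}$ with $|\xi_\zeta|\le1/2$. Define $p_\zeta=\mathcal H_\zeta p$ and $q=\mathcal H_1\exp(\frac{\sigma^2}2\log^2z)$. By (5) and (7),

$$\|p_\zeta\|_1\le CM^{2W}\big(e^{-\pi^2\sigma^2\xi_\zeta^2}+e^{-\lambda/2}\big),\qquad\|p_1-q\|_1\le CM^{2W}e^{-\lambda/2}.$$

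Call $\omega\in\mathcal Z^n$ *far* if $\sum_j\xi_{\omega_j}^2\ge1/(4E)$, and set

$$\beta=p_1^{\otimes n}-q^{\otimes n}+\sum_{\omega\ \rm far}\ \bigotimes_jp_{\omega_j}.$$

This measure is real, by conjugation symmetry, and is supported in $[0,W)^n\cap\mathbb Z^n\subseteq\mathcal C$.

We have $p_1(1)=q(1)=1$, and $p_\zeta(1)=0$ for $\zeta\ne1$. So $\beta_T$ is given by the same formula on the coordinates in $T$. For $|T|\le E$, each far term has norm at most $\Gamma\max\{e^{-\pi^2\lambda/4},e^{-\lambda/2}\}$, and there are at most $|\mathcal Z|^E\le\Gamma$ of them. Telescoping $p_1^{\otimes T}-q^{\otimes T}$, we conclude that $\|\beta\|_*\le\Gamma e^{-\lambda/2}$.

Since $p\equiv\sum_\zeta p_\zeta\pmod Q$,

$$\gamma-\beta\equiv q^{\otimes n}+\sum_{\substack{\omega\ \text{not far}\\ \omega\ne(1,\dots,1)}}\ \bigotimes_jp_{\omega_j}\pmod{\mathcal I}.\tag{8}$$

Fix $x\in S_+$ and a root $\zeta$ of $Q_{\|x\|^2}$. The projection under $\pi_x$ of the term indexed by $\omega$ vanishes to order $s$ at $\zeta$, unless $\omega=(\zeta^{x_j})_j$. The same holds for $q^{\otimes n}$, with index $(1,\dots,1)$.

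If $\zeta\ne1$, then $|\xi_\zeta|\ge1/(2R\|x\|)$, and (6) shows that $(\zeta^{x_j})_j$ is far. In this case the projection of (8) vanishes to order $s$ at $\zeta$. At $\zeta=1$, it agrees to order $s$ with $\exp(\frac{\sigma^2}2\|x\|^2\log^2z)$. Both descriptions depend only on the energy of $x$, so $\gamma-\beta$ is regular. □

*6) Proof of Lemma III.6:* For $x\in S_+$ and $t\in\mathbb Z$, there is an integer vector $a(x,t)$ with

$$a(x,t)\cdot x=t,\qquad\big\|a(x,t)-tx/\|x\|^2\big\|\le E.\tag{9}$$

To see this, relabel so that $x_1\ne0$, and take any integer solution supported on the support of $x$. By changing its coordinates $1$ and $j$ by a multiple of $(-x_j,x_1)$, make the error in each other coordinate $j$ at most $|x_1|/2$. The error is orthogonal to $x$, so its first coordinate is at most $\|x\|_1/2$. This gives (9).

For distinct $x,y\in S_+$ at angle $\vartheta$, put

$$c_{xy}=\frac{1+|\cos\vartheta|}2\le1-\frac{\sin^2\vartheta}4.$$

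We have $\sin^2\vartheta\ge E^{-2}$. Call $|t|/\|x\|$ the *level* of $(x,t)$. If this level is $u\in(r,M]$, then (9) and $r\ge4E^3$ give

$$|a(x,t)\cdot y|/\|y\|\le u|\cos\vartheta|+E\le c_{xy}u.\tag{10}$$

In particular, $a(x,t)\in\Omega$.

Fix $y$. At most $n^j(2R+1)^{2E}$ vectors $x$ have exactly $j$ nonzero coordinates outside the support of $y$. For these, $\sin^2\vartheta\ge j/E$, and so $\sin^2\vartheta\ge j/(2E)+1/(2E^2)$. Taking $L=8E\log n+CE^3\log M$, we obtain

$$\sum_{x\ne y}c_{xy}^L\le(E+1)(2R+1)^{2E}e^{-L/(8E^2)}\le\frac1{6MR}.\tag{11}$$

Now process the groups $\{(x,t):x\in S_k\}$ with level in $(r,M]$, in nonincreasing order of level. For each group, add masses $\alpha(x,t)\ge0$ at the points $a(x,t)$ so as to raise all its projection values to their current maximum. By (10), a mass added for $(x,t)$ affects the other directions only at strictly lower levels. So each group becomes equalized and stays equalized.

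We claim that $\alpha(x,t)\le4\|D\nu\|_1(M/u)^L$ at level $u$. Consider $(y,t)$ at level $u$, and assume the claim at higher levels. Each $x\ne y$ supplies at most $3MR$ points. By (10), those that project to $(y,t)$ come from levels at least $u/c_{xy}$. By (11), their total mass is at most $2\|D\nu\|_1(M/u)^L$. The original values within a group differ by at most $2\|D\nu\|_1$, and the claim follows.

The total mass added is at most $12MR|S|\,8^L\|D\nu\|_1\le\Gamma\|D\nu\|_1$. Above level $M$, all projections vanish. □

*7) Proof of Lemma III.7:* We first construct polynomials that are visible in one direction only. Fix $x\in S_+$ with support $T$, relabeled so that $1\in T$. Let $\mathcal P$ be the set of integer pairs $(k,l)$ with $|k|\le R$ and $1\le l\le R$, so that $|\mathcal P|\le3E$. For $j\ne1$, put

$$H_j=\prod_{\substack{(k,l)\in\mathcal P\\k/l\ne x_j/x_1}}(z_j^l-z_1^k),\qquad H_0=\prod_{\substack{(k,l)\in\mathcal P\\k\ne0}}(1-z_1^k),$$

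and define

$$F_x=(1-z_1)\prod_{j\in T\setminus\{1\}}H_j\ \sum_{\substack{J\subseteq T^c\\|J|\le E}}H_0^{E-|J|}\prod_{j\in J}(H_j-H_0).$$

Let $y\in S_+$, and let $J_y$ be the part of its support outside $T$. For $j\notin T\cup J_y$, we have $\pi_y(H_j-H_0)=0$. The sum in $F_x$ therefore projects to $\pi_y\big(H_0^{E-|J_y|}\prod_{j\in J_y}H_j\big)$.

If $y_1=0$, then $\pi_y(1-z_1)=0$. If $y_1\ne0$ and $y\ne x$, then $y_j/y_1\ne x_j/x_1$ for some $j\in T\cup J_y$. The factor of $H_j$ with $(k,l)=\pm(y_j,y_1)$ then projects to zero. Thus $\pi_yF_x=0$ for all $y\ne x$.

Up to a signed monomial, $P_x:=\pi_xF_x$ is a product of at most $s$ binomials $z^d-1$ with $1\le d\le2R\|x\|$. Hence $P_x$ divides $Q_{\|x\|^2}$. Moreover, $\|F_x\|_1\le2^s(n+1)^E\le\Gamma$, and every exponent vector in $F_x$ has $\ell_1$ norm at most $sR$.

Next, let $\eta_0$ be obtained from $\beta$ by replacing each power $z_j^t$ by its remainder $\sum_\zeta\mathcal H_\zeta z^t$ modulo $Q$, in the variable $z_j$. For $|t|\le M$, this real polynomial has norm at most $4|\mathcal Z|M^{2W}$, by (7). Its value at $1$ is $1$, so the operation commutes with taking marginals. Therefore $\|\eta_0\|_*\le\Gamma\|\beta\|_*$.

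Since $\beta-\eta_0\in\mathcal I$, the measure $\nu-\eta_0$ is regular. Since $\eta_0$ is supported in $[0,W)^n$ and $WR\le r$, each $D_x(\nu-\eta_0)$ is supported in $|t|\le r\|x\|$. We may thus write

$$D_x(\nu-\eta_0)=P_x\sum_tg_x(t)z^t,$$

with $g_x$ supported in $|t|\le(r+sR)\|x\|$. Exact division by $z^d-1$ takes partial sums of coefficients, so it multiplies the norm by at most $2MR$. Hence $\|g_x\|_1\le\Gamma\|D_x(\nu-\eta_0)\|_1$.

Set

$$\eta_1=\sum_{x\in S_+}F_x\sum_tg_x(t)\prod_jz_j^{a(x,t)_j},\qquad\eta=\eta_0+\eta_1.$$

Then $\pi_x\eta_1=D_x(\nu-\eta_0)$ for each $x$. These projections average to zero over each $S_k$. So $D\eta_1=D(\nu-\eta_0)$, and $D\eta=D\nu$.

The norm bound follows from the estimates above. By (9), $\eta_1$ is supported within radius $r+2sR+E\le2r$. The marginals of $\eta_0$ on at most $E$ coordinates are supported within radius $WR\le2r$. □

*8) Proof of Lemma III.8:* Let $h$ be the part of order at most $E$ in the Hoeffding decomposition of $\eta/\gamma$ under the product measure $\gamma$:

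$$h(a)=\sum_{|T|\le E}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\frac{\eta_U(a_U)}{\gamma_U(a_U)}.$$

The term indexed by $T$ has mean zero in each coordinate of $T$. By inclusion–exclusion, $h\gamma$ and $\eta$ have the same marginal on every set of at most $E$ coordinates. Hence $D(h\gamma)=D\eta$.

There are at most $(2n+1)^E$ pairs $(T,U)$. On the support of $\eta_U$,

$$\gamma_U(a_U)\ge(2M+1)^{-E}e^{-(2r)^2/2\sigma^2}=(2M+1)^{-E}e^{-\lambda/32}.$$

This gives the bound on $h$. □

*9) Proof of Theorem III.9:* (a) Symmetrize $\phi$ as in the proof of Lemma III.3, and put $b=\lfloor\sqrt{E-1}\rfloor\ge12M$. Modulo $b$, the measurement of $(b,1)$ always lies in $[-M,M]$.

Fix an integer $j$ with $0<|j|\le M$. As $t$ runs over $0,\dots,b-1$, the residue $2tj$ is uniform on the multiples of $\gcd(2j,b)\le2M$. It therefore lies in $[-2M,2M]$ for a fraction at most $6M/b\le1/2$ of the values of $t$. So for some $t$, the residue $2t\phi_1$ lies outside $[-2M,2M]$ with probability at least $\rho/2$.

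By the four-square theorem, there is a signal $y=(t,1,w_1,w_2,w_3,w_4)\in S$ of energy $b^2+1$. Changing the sign of $\phi_1$ changes $\phi\cdot y$ by $2t\phi_1$ and preserves the law of $\phi$. Hence $\phi\cdot y$ lies outside $[-M,M]$ modulo $b$ with probability at least $\rho/4$.

(b) Put $\ell_0=(\log n)/600\ge\log E$ and $\lambda=M/\sqrt E\le E\ell_0/26$. If $\lambda\le\ell_0$, apply Lemma III.3 with $b=1$ and $\ell=\max\{\lambda,\log E\}$.

Otherwise, take $\ell=\ell_0$, and let $b\ge3$ be the least odd integer with $b^2\ell_0\ge\lambda$. Then $(b-2)^2<\lambda/\ell_0$. It follows that

$$(b+2)^2+1\le26(b-2)^2\le E,\qquad(b^2+1)\ell_0\le10\lambda.$$

Lemma III.3 gives $\theta\ge\rho e^{-3000\lambda}$. □

*10) Proof of Theorem III.10:* Part (a) follows from Lemma III.4 when $A$ is large.

For (b), say that a signed measure $\nu$ on $\Omega$ has *defect at most $\delta$* if two conditions hold: $\|D\nu\|_1\le\delta$, and $\nu-\beta$ is regular for some $\beta$ on $\mathcal C$ with $\|\beta\|_*\le\delta$. By Lemmas III.4 and III.5, the measure $\nu_0=\gamma\mathbf 1_\Omega$ has defect at most $\delta_0=\Gamma e^{-\lambda/2}$.

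Suppose that $\nu$ has defect at most $\delta$, with witness $\beta$. Obtain $\alpha$ from Lemma III.6. Apply Lemma III.7 to the pair $(\nu+\alpha,\beta+\alpha)$, and then apply Lemma III.8. This yields $h$ with

$$D(h\gamma)=D(\nu+\alpha),\qquad\|\alpha\|_1+\|h\|_\infty\le\Gamma e^{\lambda/32}\delta.$$

Put $\nu'=\nu+\alpha-h\gamma\mathbf 1_\Omega$ and $\beta'=h\gamma\mathbf 1_{\Omega^c}$. Then $\nu'$ is supported on $\Omega$ and $D\nu'=D\beta'$. In particular, $\nu'-\beta'$ is regular. By Lemma III.4, $\nu'$ has defect at most

$$\Gamma e^{\lambda/32-\lambda/2}\delta\le\delta/2.$$

Iterate this step from $\nu_0$. The corrections satisfy

$$\sum_j(\|\alpha_j\|_1+\|h_j\|_\infty)\le\Gamma e^{\lambda/32-\lambda/2}\le e^{-\lambda/3}.$$

The iterates therefore converge to

$$\nu_\infty=\Big(1-\sum_jh_j\Big)\gamma\mathbf 1_\Omega+\sum_j\alpha_j\ \ge0,$$

with $D\nu_\infty=0$ and $\|\nu_\infty-\gamma\|_1\le2e^{-\lambda/3}$. Normalizing and symmetrizing under $\phi\mapsto-\phi$ gives a row law with $\theta=0$. Its total variation distance from $\gamma$ is strictly less than $e^{-\lambda/4}$.

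The row laws on $\mathcal C$ with $\theta=0$ form a polytope defined over $\mathbb Q$. Its rational points are dense, so the probabilities may be taken rational. Finally, $\rho(\gamma)=1-p(0)\ge3/4$ for large $A$, and $\rho(\mu)\ge\rho(\gamma)-e^{-\lambda/4}\ge1/2$. □
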